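# A Short Error Analysis of Flow Matching for Targets with Bounded Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Liu (2025) state two end-to-end guarantees for Flow Matching (FM) in fixed dimension $d$, with Lipschitz ReLU networks, exact empirical risk minimization and Euler sampling. The first is Wasserstein-2 consistency for every target on $[0,1]^d$. We prove it for the same estimator by a short argument that uses no covering numbers of networks and no imported approximation theorem. The second is the rate $\widetilde{\mathcal O}(n^{-1/(3(d+5))})$ when the log-density also has bounded Hessian. Following an observation of Gao and Jiao (2026), we show that this statement is either vacuous or false, depending on how its hypothesis is read. Our argument proves the stated rate once the Lipschitz constraints on the networks are changed. The loss, network size, sampler and stopping time are unchanged, and the original step size is allowed.

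## 1. Introduction

FM learns a velocity field by regression and generates samples by integrating it (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). For independent $X_0\sim\pi_0=\mathcal N(0,I_d)$ and $X_1\sim\pi_1$, the field to be learned is
$$v^*(x,t)=\mathbb E[X_1-X_0\mid X_t=x],\qquad X_t=tX_1+(1-t)X_0 .$$
Zhou & Liu (2025), cited below as ZL, analyze the whole procedure, from $n$ observations to the law $\widetilde\pi_T$ produced by an Euler scheme stopped at time $T<1$. The longest part of their proof bounds the complexity of a network class and of the associated loss class.

That part can be avoided. Their networks are bounded and Lipschitz by definition, so rounding the *data* to a grid barely changes the loss of any of them. After rounding, the square root of the loss is a Euclidean norm weighted by the square roots of the cell frequencies. A binomial tail bound then controls all networks at once. This paper contains three results.

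- We prove the consistency theorem [ZL, Theorem 1.6] in full.
- We show that the rate theorem [ZL, Theorem 1.7] cannot hold for its printed network class.
- We prove the same rate for a corrected class, by the argument that gives consistency.

No lemma of ZL is assumed. Beyond elementary calculus, probability and ODE theory, we use the binomial tail bound and, for the rate only, the Brascamp–Lieb inequality.

### 1.1. Assumptions

Throughout, $h$ is the largest Euler step and
$$Q=[0,1]^d,\qquad \delta=1-T,\qquad \varepsilon=n^{-1/(d+5)},\qquad R=1+4\sqrt{\log n}.$$

**Assumption 1.1** (Bounded support). $\pi_1(Q)=1$.

**Assumption 1.2** (Lipschitz score on the support). $\pi_1$ has a density, equal to $e^{-V}$ on the interior of $Q$. There $V$ is $C^2$ and $-\alpha I\preceq\nabla^2V\preceq\alpha I$, with $\alpha>1$.

**Lemma 1.3.** *Under Assumption 1.1, on $\mathbb R^d\times[0,T]$,*
$$\|\nabla v^*\|_{\rm op}\le d\delta^{-3},\qquad \|\partial_tv^*\|\lesssim(1+\|x\|)\delta^{-4}.$$

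**Lemma 1.4.** *Under Assumptions 1.1 and 1.2, on $\mathbb R^d\times[0,T]$,*
$$\|\nabla v^*\|_{\rm op}\lesssim\delta^{-1},\qquad \|\partial_tv^*\|\lesssim(1+\|x\|)\delta^{-2},\qquad \nabla v^*\preceq15d\alpha^{3/2}I .$$

*Remark 1.5.* ZL do not specify the domain of $V$. If it is $\mathbb R^d$, then $\pi_1$ has full support and no distribution satisfies both of their assumptions. We therefore impose the condition on the cube.

Both lemmas are proved in Appendix D.

### 1.2. Main Results

The training loss is given in Section 2 and the network classes in Section 3. The results below are proved in Appendix C.

**Theorem 1.6** (Consistency). *Let Assumption 1.1 hold. Take $T=1-(\log n)^{-1/6}$ and $h=\mathcal O(n^{-1/(d+5)})$. Let $\widehat v$ minimize the empirical loss (3) over ZL's class $\mathrm{NN}_\zeta$ with $\zeta=d/(1-T)^3$. For large $n$, with probability at least $1-1/n$,*
$$W_2(\widetilde\pi_T,\pi_1)\lesssim(\log n)^{-1/6}.$$
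*In particular, $W_2(\widetilde\pi_T,\pi_1)\to0$ in probability.*

**Theorem 1.7** (Convergence rate for a corrected class). *Let Assumptions 1.1 and 1.2 hold. Take $T=1-n^{-1/(3(d+5))}$ and $h=\mathcal O(n^{-1/(d+5)})$, which includes ZL's step size $\mathcal O(n^{-4/(3(d+5))})$. Let $\widehat v$ minimize (3) over the corrected class $\mathrm{NN}^+$. For large $n$, with probability at least $1-1/n$,*
$$W_2(\widetilde\pi_T,\pi_1)=\widetilde{\mathcal O}\big(n^{-1/(3(d+5))}\big).$$

ZL state this rate for networks whose spatial Lipschitz constant does not depend on $n$. Such networks are not even consistent.

**Proposition 1.8** (A correction is necessary). *Let Assumption 1.1 hold. If the Euler scheme uses a field that is $\gamma$-Lipschitz in $x$, and $h\gamma\le1/2$, then $W_2(\widetilde\pi_T,\pi_1)\ge c(\gamma,d)>0$.*

Thus the conclusion of [ZL, Theorem 1.7] fails for every target on the cube. This includes the uniform distribution, which satisfies both assumptions.

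### 1.3. Related Work

**Analysis of ODE-based Models** Faster rates are known for other FM estimators under various assumptions (Fukumizu et al., 2025; Kunkel & Trabs, 2025; Anand et al., 2026). The closest work is Gao & Jiao (2026), who obtain nearly minimax rates for positive Hölder densities on the cube when $d\ge3$. They use separate networks on dyadic time blocks, a multiscale approximation, entropy bounds and a randomized Runge–Kutta grid. Our aim is a simple proof for the single-network Euler method of ZL. We know of no proof of their consistency theorem other than their own, and Table 1 compares it with ours.

**Lipschitz versus One-sided Lipschitz Fields** Kunkel (2025) shows that the velocity of a uniform target is not uniformly Lipschitz. Gao & Jiao (2026, Section 3.1) point out that [ZL, Lemma 1.4] fails because a Cramér–Rao bound omits boundary terms. Their Proposition 3.5 rules out consistency of uniformly Lipschitz exact flows, and Proposition 1.8 is its Euler counterpart. One-sided constraints on networks are used by Stéphanovitch et al. (2025) and Gao & Jiao (2026). Our constraint has an additive slack, so verifying it requires no approximation of derivatives.

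**Sources of the Techniques** Our approximant is the extension formula of McShane (1934), whose ReLU realization appears in Beck et al. (2019) and Jentzen & Riekert (2020). Proving generalization by partitioning the sample space is the robustness method of Xu & Mannor (2012), applied here to the square root of the loss. The Grönwall coupling follows Albergo & Vanden-Eijnden (2023) and ZL. The covariance formula for $\nabla v^*$ and its upper bound by Brascamp–Lieb appear in [ZL, Appendix D.5] and the works cited there.

| Step | ZL | This paper |
|---|---|---|
| Time regularity | Explicit computation of $\partial_tv^*$ | One covariance bound |
| Approximation | Partition of unity and an imported network construction | A minimum of cones, realized exactly |
| Generalization | Covering numbers of networks and of losses, two uniform deviation bounds | Binomial tails for cell frequencies |
| Sampling | Two Grönwall arguments | One Grönwall argument |

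*Table 1.* Ingredients of the two proofs.

## 2. Preliminaries

**Notations** The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide constants depending only on $d$, on $\alpha$ when it is present, and on the constants in the parameter choices. The symbol $\widetilde{\mathcal O}$ also hides powers of $\log n$. We always take $n$ large in terms of these constants. A *field* is a map $\mathbb R^d\times[0,T]\to\mathbb R^d$. It is *$(K,\gamma_1,\gamma_2)$-regular* if its norm is at most $K$ and it is $\gamma_1$-Lipschitz in $x$ and $\gamma_2$-Lipschitz in $t$.

Let $P$ be the projection onto $[-R,R]^d$, and let $B=[-(R-1),R-1]^d\supset Q$. Since $\mathbb P(X_0\notin B)\le2dn^{-8}$, Cauchy–Schwarz gives
$$\mathbb E\|X_0-PX_0\|^2\le\mathbb E\big[(1+\|X_0\|^2)\mathbf 1\{X_0\notin B\}\big]\lesssim n^{-4}.\tag{1}$$

**Flow Matching** Write $\pi_t$ for the law of $X_t$. The population loss is
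$$\mathcal L(v)=\frac1T\int_0^T\mathbb E\|X_1-X_0-v(X_t,t)\|^2\,dt .$$
Conditional expectation is an orthogonal projection, so $\mathcal L(v^*)\le\mathcal L(0)\le2d$ and
$$\mathcal E(v):=\mathcal L(v)-\mathcal L(v^*)=\frac1T\int_0^T\|v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2\,dt.\tag{2}$$

**Empirical Evaluation** Draw $x_{1,1},\dots,x_{1,n}$ from $\pi_1$ and $m$ pairs $(x_{0,j},s_j)$ from $\pi_0\otimes\mathrm{Unif}[0,T]$, all independently. ZL take $m$ of order $n$, and we allow any $m\gtrsim n$. Their empirical loss is
$$\widehat{\mathcal L}(v)=\frac1{nm}\sum_{i,j}\big\|x_{1,i}-x_{0,j}-v\big(s_jx_{1,i}+(1-s_j)x_{0,j},\,s_j\big)\big\|^2.\tag{3}$$

Section 3 finds a network with small $\mathcal E$. Section 4 transfers this to the empirical minimizer, and Section 5 turns it into a Wasserstein bound.

## 3. Approximation

**Neural Network Structure** A ReLU network is a composition of affine maps with $\sigma(w)=\max(w,0)$ applied between them. The class $\mathrm{NN}(L,M,J,K,\kappa,\gamma_1,\gamma_2)$ consists of the $(K,\gamma_1,\gamma_2)$-regular networks with depth $L$, width at most $M$, and at most $J$ nonzero parameters, each of magnitude at most $\kappa$. In our notation, the class $\mathrm{NN}_\zeta$ of [ZL, Theorems 3.1 and 4.4] has
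$$L\asymp\log n,\quad M\asymp\frac{R^{d+1}\zeta^d}{\delta^4\varepsilon^{d+1}},\quad J\asymp M\log n,\quad K\asymp\frac R\delta,\quad\kappa\asymp R(\zeta\vee\delta^{-4}),\tag{4}$$
$$\gamma_1=10d\zeta,\qquad\gamma_2\asymp R\delta^{-4}.\tag{5}$$
ZL leave the leading constants unspecified. Any sufficiently large ones will do, here and in (7).

For their rate, ZL use the constant $\zeta=\frac d2(\alpha+\sqrt{\alpha+2/d})^2$. The corrected class $\mathrm{NN}^+$ keeps (4) with this $\zeta$. It adds the one-sided condition
$$\langle v(y,t)-v(x,t),\,y-x\rangle\le\lambda\|y-x\|^2+\rho^2\qquad(x\in B,\ y\in\mathbb R^d,\ t\in[0,T]),\tag{6}$$
and replaces (5) by
$$\gamma_1\asymp\delta^{-1},\qquad\gamma_2\asymp R\delta^{-2},\qquad\lambda=16d\alpha^{3/2},\qquad\rho=\delta.\tag{7}$$
Such a field may contract strongly, but its expansion is limited.

**Theorem 3.1.** *Let Assumption 1.1 hold. Suppose $v^*$ is $\zeta$-Lipschitz in $x$, and $\tau$-Lipschitz in $t$ for $x\in[-R,R]^d$, where $\zeta,\tau\ge1$. For $0<a\le1$, put $G=(R\zeta/a)^d\,\tau/a$. There is an $(\mathcal O(R/\delta),d\zeta,\sqrt d\,\tau)$-regular ReLU network $u$ with*
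$$\|u(x,t)-v^*(Px,t)\|\le a\quad\text{on }\mathbb R^d\times[0,T]\tag{8}$$
*and $\mathcal E(u)\lesssim a^2+\zeta^2n^{-4}$. It has depth $\mathcal O(\log G)$, width $\mathcal O(G)$, and $\mathcal O(G)$ nonzero parameters of magnitude $\mathcal O(\zeta+\tau+R/\delta)$.*

The next lemma is needed only for the rate.

**Lemma 3.2.** *Let Assumption 1.1 hold, and suppose $\nabla v^*\preceq\lambda_0I$ with $\lambda_0\ge0$. Every field satisfying (8) satisfies (6) with $\lambda=\lambda_0+1$ and $\rho=a$.*

The proofs are in Appendix A.

## 4. Generalization

The following estimate does not involve networks.

**Theorem 4.1.** *Let Assumption 1.1 hold, let $K\ge R$ and $\gamma_1\ge1$, and put*
$$\xi=(K+\gamma_1)\varepsilon+\gamma_2\varepsilon^3 .$$
*With probability at least $1-1/n$, uniformly over all $(K,\gamma_1,\gamma_2)$-regular fields $v$,*
$$\big|\widehat{\mathcal L}(v)^{1/2}-\mathcal L(v)^{1/2}\big|=\widetilde{\mathcal O}(\xi).$$

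The proof is in Appendix B.

**Corollary 4.2.** *Suppose also that $\xi\le1$. Let $\widehat v$ minimize $\widehat{\mathcal L}$ over any class of $(K,\gamma_1,\gamma_2)$-regular fields containing a field $u$ with $\mathcal E(u)\le1$. On the event of Theorem 4.1, $\mathcal E(\widehat v)\le\mathcal E(u)+\widetilde{\mathcal O}(\xi)$.*

*Proof.* Since $\widehat{\mathcal L}(\widehat v)\le\widehat{\mathcal L}(u)$, the theorem gives $\mathcal L(\widehat v)^{1/2}\le\mathcal L(u)^{1/2}+\widetilde{\mathcal O}(\xi)$. Square, use $\mathcal L(u)\le2d+1$, and subtract $\mathcal L(v^*)$. $\square$

For fixed $T$, this has a worse exponent in $n$ than the intermediate bound [ZL, Theorem 4.4], which we neither use nor reprove. It suffices for both main theorems, and it does not depend on $L$, $M$, $J$ or $\kappa$.

## 5. Sampling

**Time Discretization** Given a field $v$ and times $0=t_0<\dots<t_N=T$ with largest gap $h$, the Euler path is
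$$\widetilde X_0=X_0,\qquad\widetilde X_t'=v(\widetilde X_{t_k},t_k)\quad(t_k<t<t_{k+1}).$$
The law of $\widetilde X_T$ is $\widetilde\pi_T$. We compare this path directly with the true flow, defined by $Z_t'=v^*(Z_t,t)$ and $Z_0=X_0$. The following standard facts are proved in Appendix D.

**Lemma 5.1.** *Under Assumption 1.1, $Z_t\sim\pi_t$ and $Z_t\in(1-t)X_0+tQ$ for $t\le T$.*

**Proposition 5.2.** *Let Assumption 1.1 hold. If $v$ is $(K,\gamma_1,\gamma_2)$-regular with $K\ge1$, and satisfies (6) with $\lambda,\rho\ge0$, then*
$$W_2(\widetilde\pi_T,\pi_1)\lesssim\delta+Kn^{-2}+e^{\lambda}\Big(\rho+h(\gamma_1K+\gamma_2)+\mathcal E(v)^{1/2}\Big).$$

*Proof.* Put $\Delta_t=\widetilde X_t-Z_t$. Within a step, $\|\widetilde X_t-\widetilde X_{t_k}\|\le hK$. Hence
$$\Delta_t'=v(\widetilde X_t,t)-v(Z_t,t)+r_t,\qquad\|r_t\|\le h(\gamma_1K+\gamma_2)+\|(v-v^*)(Z_t,t)\| .$$

If $X_0\in B$, then $Z_t\in B$ by Lemma 5.1 and convexity. So (6) gives
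$$\frac d{dt}\|\Delta_t\|^2\le(2\lambda+1)\|\Delta_t\|^2+2\rho^2+\|r_t\|^2,$$
and Grönwall's inequality gives $\|\Delta_T\|^2\le e^{2\lambda+1}\int_0^T(2\rho^2+\|r_t\|^2)\,dt$.

If $X_0\notin B$, then $\|\Delta_T\|\le K+\|X_0\|+\sqrt d$, again by Lemma 5.1.

Take expectations, using $Z_t\sim\pi_t$ and (2) in the first case and (1) in the second. This bounds $W_2(\widetilde\pi_T,\pi_T)\le(\mathbb E\|\Delta_T\|^2)^{1/2}$ by the last two terms of the claim. Finally, $X_T-X_1=\delta(X_0-X_1)$, so $W_2(\pi_T,\pi_1)\le\sqrt{2d}\,\delta$. $\square$

## 6. Conclusion

For targets on the cube, consistency of ZL's estimator follows from an explicit Lipschitz approximant, a histogram estimate and one Grönwall inequality. Their rate cannot hold with a fixed two-sided Lipschitz bound. Under Assumption 1.2, the same three steps prove it for the corrected class.

## A. Approximation Error

Let $\mu(x,t)=\mathbb E[X_1\mid X_t=x]$. Since $X_1-X_0=(X_1-X_t)/(1-t)$,
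$$v^*(x,t)=\frac{\mu(x,t)-x}{1-t},\qquad\mu(x,t)\in Q.\tag{9}$$

### A.1. Proof of Theorem 3.1

Let $c=1/(2(d+1)\sqrt d)$. Take a grid $\Gamma$ of $\mathcal O(G)$ points in $[-R,R]^d\times[0,T]$, with spacing at most $ca/\zeta$ in space and $ca/\tau$ in time. Define
$$u_i(x,t)=\min_{(z,s)\in\Gamma}\Big\{v_i^*(z,s)+\zeta\|Px-z\|_1+\tau|t-s|\Big\},\qquad i=1,\dots,d.$$
By the Lipschitz bounds, every term is at least $v_i^*(Px,t)$. The term at a nearest grid point is at most $v_i^*(Px,t)+2(d+1)ca$. This proves (8), and (9) then gives $\|u\|\lesssim R/\delta$.

Each term is $\sqrt d\,\zeta$-Lipschitz in $x$ and $\tau$-Lipschitz in $t$, hence so is $u_i$. This gives the stated Lipschitz constants of $u$.

The function $u$ is exactly a ReLU network, because
$$(Px)_i=\sigma(x_i+R)-\sigma(x_i-R)-R,\qquad|w|=\sigma(w)+\sigma(-w),$$
$$w=\sigma(w)-\sigma(-w),\qquad\min(w,w')=w-\sigma(w-w').$$
Each term needs $\mathcal O(1)$ parameters of the stated magnitude. A binary tree of minima needs $\mathcal O(G)$ parameters and $\mathcal O(\log G)$ layers. Identity layers can be appended, at $\mathcal O(1)$ parameters each, to reach a prescribed depth.

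Finally, $tX_1+(1-t)PX_0\in[-R,R]^d$, so $\|X_t-PX_t\|\le\|X_0-PX_0\|$. Thus $\|(u-v^*)(X_t,t)\|\le a+\zeta\|X_0-PX_0\|$, and (1) and (2) bound $\mathcal E(u)$. $\square$

### A.2. Proof of Lemma 3.2

Fix $t$, $x\in B$ and $y\in\mathbb R^d$, and put $w=v^*(Py,t)-v^*(x,t)$. Since $Px=x$,
$$\langle w,Py-x\rangle\le\lambda_0\|Py-x\|^2\le\lambda_0\|y-x\|^2 .$$
If $y_i>R$, then (9) gives $(1-t)w_i\le1-(R-x_i)\le0$. Likewise $w_i\ge0$ if $y_i<-R$. Hence $\langle w,y-Py\rangle\le0$. Adding the two inequalities and using (8),
$$\langle u(y,t)-u(x,t),y-x\rangle\le\lambda_0\|y-x\|^2+2a\|y-x\|\le(\lambda_0+1)\|y-x\|^2+a^2.\qquad\square$$

## B. Generalization Error

We use the following form of the binomial Chernoff bound (Okamoto, 1959). If $\widehat\theta$ is the frequency, in $k$ independent trials, of an event of probability $\theta$, then
$$\mathbb P\big(|\widehat\theta^{1/2}-\theta^{1/2}|>b\big)\le2e^{-kb^2}\qquad(b>0).\tag{10}$$

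*Proof of Theorem 4.1.* For $\omega=(x_1,x_0,t)$, put
$$f_v(\omega)=\|x_1-x_0-v(tx_1+(1-t)x_0,t)\| .$$
Let $\nu=\pi_1\otimes\pi_0\otimes\mathrm{Unif}[0,T]$. Let $\widehat\nu$ be the product of the empirical measures of the $x_{1,i}$ and of the pairs $(x_{0,j},s_j)$. Then $\mathcal L(v)^{1/2}=\|f_v\|_{L^2(\nu)}$ and $\widehat{\mathcal L}(v)^{1/2}=\|f_v\|_{L^2(\widehat\nu)}$.

• **Rounding.** Round the coordinates of $x_1$ and $Px_0$ toward zero to multiples of $\varepsilon$, and round $t$ down to a multiple of $\varepsilon^3$. Call the result $q(\omega)$. Both $x_1-x_0$ and $tx_1+(1-t)x_0$ move by $\mathcal O(\varepsilon+\|x_0-Px_0\|+R\varepsilon^3)$, and $R\varepsilon^3\le\varepsilon$. So every regular $v$ satisfies
$$|f_v-f_v\circ q|\lesssim\gamma_1\big(\varepsilon+\|x_0-Px_0\|\big)+\gamma_2\varepsilon^3,\qquad 0\le f_v\circ q\lesssim K .$$
By (1) and Markov's inequality, outside an event of probability $\mathcal O(n^{-2})$, the function $\|x_0-Px_0\|$ has norm at most $1/n\le\varepsilon$ in both $L^2(\nu)$ and $L^2(\widehat\nu)$. Replacing $f_v$ by $f_v\circ q$ then changes each of its two norms by $\mathcal O(\xi)$.

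• **Counting.** Let $p,\widehat p$ be the true and empirical probability vectors of the rounded $x_1$. Let $r,\widehat r$ be those of the rounded pair $(x_0,t)$. Each vector has $\mathcal O(R^d\varepsilon^{-d-3})=\mathcal O(R^dn\varepsilon^2)$ entries, which is fewer than $n$.

Apply (10) to every entry, with $k=n$ or $k=m$ and $b^2=3(\log n)/k$. Outside an event of probability at most $4n^{-2}$,
$$\|\sqrt{\widehat p}-\sqrt p\|+\|\sqrt{\widehat r}-\sqrt r\|=\widetilde{\mathcal O}(\varepsilon),$$
where square roots are taken entrywise.

Now $\|f_v\circ q\|_{L^2(\nu)}$ is the Euclidean norm of the array $\sqrt p\otimes\sqrt r$ multiplied entrywise by the grid values of $f_v$. The same holds with hats. All four square-root vectors have norm one, so
$$\Big|\|f_v\circ q\|_{L^2(\widehat\nu)}-\|f_v\circ q\|_{L^2(\nu)}\Big|\lesssim K\big\|\sqrt{\widehat p}\otimes\sqrt{\widehat r}-\sqrt p\otimes\sqrt r\big\|=\widetilde{\mathcal O}(K\varepsilon).$$
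Neither exceptional event depends on $v$, and their total probability is below $1/n$ for large $n$. $\square$

## C. Proof of Main Results

*Proof of Theorem 1.6.* Here $\delta=(\log n)^{-1/6}$ and $\zeta=d\sqrt{\log n}$. By Lemma 1.3, Theorem 3.1 applies with this $\zeta$, with $\tau\asymp R\delta^{-4}$, and with $a=\varepsilon$. Then $G$ has the order of $M$ in (4), and $u$ meets all the bounds in (4) and (5). So $u\in\mathrm{NN}_\zeta$ and $\mathcal E(u)\lesssim\varepsilon^2$.

The quantities $K,\gamma_1,\gamma_2$ are $\widetilde{\mathcal O}(1)$. Corollary 4.2 therefore gives $\mathcal E(\widehat v)=\widetilde{\mathcal O}(\varepsilon)$ with probability at least $1-1/n$.

Every member of $\mathrm{NN}_\zeta$ satisfies (6) with $\lambda=\gamma_1=10d^2\sqrt{\log n}$ and $\rho=0$. By Proposition 5.2,
$$W_2(\widetilde\pi_T,\pi_1)\lesssim(\log n)^{-1/6}+e^{10d^2\sqrt{\log n}}\,\widetilde{\mathcal O}\big(n^{-1/(2(d+5))}\big)\lesssim(\log n)^{-1/6}.\qquad\square$$

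*Proof of Theorem 1.7.* Here $\varepsilon=\delta^3$. By Lemma 1.4, Theorem 3.1 applies with a spatial Lipschitz constant of order $\delta^{-1}$, with $\tau\asymp R\delta^{-2}$, and with $a=\delta$. Then $G\asymp R^{d+1}\delta^{-2d-3}$, which is below $M\asymp R^{d+1}\delta^{-3d-7}$. The other bounds in (4) and (7) hold as well, and Lemma 3.2 gives (6). So $u\in\mathrm{NN}^+$ and $\mathcal E(u)\lesssim\delta^2$.

Since $\xi=\widetilde{\mathcal O}(\delta^2)$, Corollary 4.2 gives $\mathcal E(\widehat v)=\widetilde{\mathcal O}(\delta^2)$ with probability at least $1-1/n$.

In Proposition 5.2, $\lambda$ is constant, $\rho=\delta$, and $h(\gamma_1K+\gamma_2)=\widetilde{\mathcal O}(\delta^3\cdot\delta^{-2})$. Every term is therefore $\widetilde{\mathcal O}(\delta)$. $\square$

*Remark C.1.* Lowering $\gamma_2$ in (7) addresses a separate gap. ZL's discretization bound contains $h\gamma_2$, which does not tend to zero when $h\asymp\delta^4$ and $\gamma_2\asymp R\delta^{-4}$. One may instead keep their $\gamma_2$ in $\mathrm{NN}^+$ and take $h=\mathcal O(\delta^5)$. The proof above then gives the same rate.

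*Proof of Proposition 1.8.* Let $F$ be the map $\widetilde X_0\mapsto\widetilde X_T$. A step of length $h_k$ multiplies distances by at least $1-h_k\gamma\ge e^{-2h_k\gamma}$. Hence $\|F(x)-F(x')\|\ge e^{-2\gamma}\|x-x'\|$. Since $Q$ has diameter $\sqrt d$,
$$\operatorname{dist}(F(x),Q)+\operatorname{dist}(F(x'),Q)\ge\big(e^{-2\gamma}\|x-x'\|-\sqrt d\big)_+ .$$
With $X_0'$ an independent copy of $X_0$, it follows that
$$W_2(\widetilde\pi_T,\pi_1)\ge\mathbb E\operatorname{dist}(F(X_0),Q)\ge\tfrac12\,\mathbb E\big(e^{-2\gamma}\|X_0-X_0'\|-\sqrt d\big)_+>0.\qquad\square$$

## D. Properties of the True Velocity Field

### D.1. Derivatives as covariances

Given $X_t=x$, the law of $X_1$ is proportional to $e^{\psi(y)}\pi_1(dy)$, where
$$\psi(y)=\frac{2t\langle x,y\rangle-t^2\|y\|^2}{2(1-t)^2},\qquad\partial_t\psi(y)=\frac{(1+t)\langle x,y\rangle-t\|y\|^2}{(1-t)^3}.$$
This law has mean $\mu$. Call its covariance matrix $\Sigma$. Because $Q$ is compact, $\mu$ is smooth for $t<1$ and we may differentiate under the integral:
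$$\nabla\mu=\frac{t\,\Sigma}{(1-t)^2},\qquad\partial_t\mu=\mathbb E\Big[(X_1-\mu)\big((\partial_t\psi)(X_1)-(\partial_t\psi)(\mu)\big)\,\Big|\,X_t=x\Big].$$
On $Q$, the function $\partial_t\psi$ has Lipschitz constant $\mathcal O((1+\|x\|)(1-t)^{-3})$. So $\|\partial_t\mu\|$ is at most this constant times $\operatorname{tr}\Sigma$. By (9),
$$\nabla v^*=\frac{t\,\Sigma}{(1-t)^3}-\frac I{1-t},\qquad\|\partial_tv^*\|\lesssim(1+\|x\|)\left(\frac1{(1-t)^2}+\frac{\operatorname{tr}\Sigma}{(1-t)^4}\right).\tag{11}$$

*Proof of Lemma 1.3.* We have $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le d$. By (11), the symmetric matrix $\nabla v^*$ has eigenvalues in $[-\delta^{-1},d\delta^{-3}]$, and the time bound follows too. $\square$

*Proof of Lemma 1.4.* We use the following case of the inequality of Brascamp & Lieb (1976). If a probability density is proportional to $e^{-U}$ on an open convex set and vanishes elsewhere, with $U\in C^2$ and $\nabla^2U\succeq cI$ for some $c>0$, then its covariance is at most $I/c$.

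Suppose first that $t^2\ge2\alpha(1-t)^2$, so that $t\ge1/2$. Taking $U=V-\psi$ and then using (11),
$$\Sigma\preceq\frac{(1-t)^2}{t^2-\alpha(1-t)^2}I\preceq8(1-t)^2I,\qquad\nabla v^*\preceq\frac{t+\alpha(1-t)}{t^2-\alpha(1-t)^2}I\preceq8\alpha I .$$

Otherwise $(1-t)^{-1}<1+\sqrt{2\alpha}$. Then $\operatorname{tr}\Sigma\le d\lesssim(1-t)^2$ and $\nabla v^*\preceq d(1+\sqrt{2\alpha})^3I\preceq15d\alpha^{3/2}I$.

In both cases $\operatorname{tr}\Sigma\lesssim(1-t)^2$, so (11) gives the two remaining bounds. $\square$

### D.2. The true flow

*Proof of Lemma 5.1.* The field $v^*$ is smooth and, by Lemma 1.3, globally Lipschitz in $x$ on $[0,T]$. Its flow therefore exists, is smooth and has bounded spatial derivative.

By (9), $(Z_t/(1-t))'=\mu(Z_t,t)/(1-t)^2$. Since $Q$ is convex and $\int_0^t(1-s)^{-2}ds=t/(1-t)$, integration gives $Z_t\in(1-t)X_0+tQ$.

Fix $s\le T$ and $\varphi\in C_c^\infty(\mathbb R^d)$. For $t\le s$, let $g(x,t)$ be the value of $\varphi$ at the time-$s$ position of the trajectory through $(x,t)$. Then $\nabla g$ is bounded and $\partial_tg+\langle\nabla g,v^*\rangle=0$. As $v^*$ grows at most linearly, we may differentiate under the expectation:
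$$\frac d{dt}\mathbb E\,g(X_t,t)=\mathbb E\big\langle\nabla g(X_t,t),\,X_1-X_0-v^*(X_t,t)\big\rangle=0,$$
where the last equality follows by conditioning on $X_t$. Hence $\mathbb E\varphi(X_s)=\mathbb E\,g(X_0,0)=\mathbb E\varphi(Z_s)$, and so $Z_s\sim\pi_s$. $\square$
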